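# THE RISK–CONSISTENCY TRADEOFF FROM ONE IDENTITY: WHAT CAN BE SIMPLIFIED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictors that compose across time cannot, under coverage and regularity conditions, match conditional means that do not. A recent risk–consistency theorem quantifies this conflict. We prove it at full strength, in a two-sided form, from one three-term identity. The saving is small: our proof regroups the already short original, and we did not find a substantially simpler one. A construction suggests why. The theorem contains as special cases both classical inequalities used to prove it, and its constants are optimal. A larger simplification is available for the accompanying small-noise result. Applying Cauchy–Schwarz before integration reduces its lower bound to two pointwise limits and Fatou's lemma.

## 1 INTRODUCTION

A forecast from time $s$ to time $t$ can be made in one step or through an intermediate time $u$. Many learned models are built or trained to give the same answer either way:

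$$F_{s,t}=F_{u,t}\circ F_{s,u}. \tag{1}$$

Squared-error training aims at conditional means, which can violate (1). The main theorem of Anonymous (2026, Theorem 1) turns this violation into a lower bound on excess risk. Its proof, the simplest we know in the literature, splits the defect of the means into four terms and applies the Minkowski and Cauchy–Schwarz inequalities. *How much of that argument, and of the work needed to apply it, can be removed?*

Our starting point is to subtract the defect of the means from the defect of the model before taking norms. The difference has exactly one term for each predictor.

**Contributions.**

1. *A three-term proof.* One identity gives both conclusions of the theorem and the reverse comparison of the two defects (Theorem 1). This is a modest streamlining of the original method.
2. *What cannot be removed.* Both inequalities in the proof are instances of the theorem, and its bounds are attained (Proposition 1).
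3. *A simpler small-noise argument.* A pointwise form of the bound removes both uniform estimates from the original proof of the $\epsilon^2$ risk order (Propositions 2 and 3).

## 2 THE DIFFERENCE OF TWO COMPOSITION DEFECTS

Let $X_s,X_u,X_t$ be square-integrable random vectors in $\mathbb R^d$ with laws $\mu_s,\mu_u,\mu_t$. They need not be Markov. Subscripts $1,2,12$ denote the time pairs $(s,u),(u,t),(s,t)$. For each pair, $m_i$ is a fixed measurable version of the conditional mean of the later state given the earlier one. The predictor $F_i$ is measurable and square-integrable under the earlier law, and its error is $e_i=F_i-m_i$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mu_s)$. The residual of a conditional mean is orthogonal to square-integrable functions of the conditioning state. The excess squared-error risks are therefore

$$\mathcal E_1=\|e_1\|^2,\qquad \mathcal E_2=\int|e_2|^2\,d\mu_u,\qquad \mathcal E_{12}=\|e_{12}\|^2,$$

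with sum $\mathcal R$. The two defects and their sizes are

$$D_m=m_2\circ m_1-m_{12},\quad D_F=F_2\circ F_1-F_{12},\qquad \Delta=\|D_m\|,\quad d_F=\|D_F\|.$$

Let $\nu$ be the law of $m_1(X_s)$. The regularity hypothesis, with $0\le L<\infty$, is

$$|F_2\circ F_1-F_2\circ m_1|\le L|e_1|\qquad \mu_s\text{-almost everywhere}. \tag{2}$$

**Theorem 1** (Risk–consistency tradeoff, two-sided form). *Assume (2) and the coverage condition $\nu\le C\mu_u$, with $C<\infty$. Then $\Delta$ and $d_F$ are finite, and*

$$|\Delta-d_F|\;\le\; L\sqrt{\mathcal E_1}+\sqrt{C\mathcal E_2}+\sqrt{\mathcal E_{12}}\;\le\;\sqrt{(L^2+C+1)\,\mathcal R}. \tag{3}$$

*Proof.* By the definitions,

$$D_F-D_m=(F_2\circ F_1-F_2\circ m_1)+e_2\circ m_1-e_{12}. \tag{4}$$

Coverage gives $\|f\circ m_1\|^2\le C\int|f|^2d\mu_u$ for every measurable $f$. With (2), the three terms thus have norms at most $L\sqrt{\mathcal E_1}$, $\sqrt{C\mathcal E_2}$ and $\sqrt{\mathcal E_{12}}$. Taking $f=m_2$ shows that $D_m$, and hence $D_F$, lies in $L^2(\mu_s)$. The two steps of (3) are now the triangle inequality and Cauchy–Schwarz in $\mathbb R^3$. □

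Dropping the absolute value in the first step, and squaring the outer inequality, give the original conclusions (Anonymous, 2026, Equations (6) and (7)):

$$\Delta\le d_F+L\sqrt{\mathcal E_1}+\sqrt{C\mathcal E_2}+\sqrt{\mathcal E_{12}}, \tag{5}$$

$$\mathcal R\ge\frac{(\Delta-d_F)_+^2}{L^2+C+1}. \tag{6}$$

**Why both inequalities remain.** The terms being added can be prescribed freely, even for Markov processes. For a real random variable $A$, write $\|A\|_2=(\mathbb EA^2)^{1/2}$.

**Proposition 1** (Arbitrary terms occur). *Fix $L>0$, $C>1$, and square-integrable real random variables $A_0,\dots,A_3$ on one probability space. Some Markov triple in $\mathbb R^6$ and some predictors satisfy the hypotheses of Theorem 1 with*

$$\Delta=\|A_0+A_1+A_2+A_3\|_2,\qquad d_F=\|A_0\|_2,$$

$$L\sqrt{\mathcal E_1}=\|A_1\|_2,\qquad \sqrt{C\mathcal E_2}=\|A_2\|_2,\qquad \sqrt{\mathcal E_{12}}=\|A_3\|_2 .$$

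Section A.1 gives the construction. In these examples, (5) is Minkowski's inequality for four arbitrary random variables. For the constants $(A_0,\dots,A_3)=(0,Lb_1,\sqrt C\,b_2,b_3)$, the bound (6) becomes

$$(Lb_1+\sqrt C\,b_2+b_3)^2\le(L^2+C+1)(b_1^2+b_2^2+b_3^2),$$

which is the Cauchy–Schwarz step. Any full-strength proof therefore also establishes both inequalities used above.

The constants cannot be improved either. For $\eta,b\ge0$, the choice $(\eta,L^2b,Cb,b)$ gives $d_F=\eta$, $\Delta-d_F=(L^2+C+1)b$ and $\mathcal R=(L^2+C+1)b^2$. Equality then holds in (5) and (6).

## 3 FROM POINTWISE COVERAGE TO THE SMALL-NOISE ORDER

Applying (6) requires a global bound on a density ratio. Using Cauchy–Schwarz at each state, and integrating afterwards, avoids that requirement.

**Proposition 2** (Pointwise coverage). *Assume (2), and let $\nu\le\rho\,\mu_u$ for a measurable function $\rho:\mathbb R^d\to(0,\infty)$. Then*

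$$\mathcal R\ \ge\ \int\frac{|D_F-D_m|^2}{L^2+\rho\circ m_1+1}\,d\mu_s. \tag{7}$$

*Proof.* By (4) and (2), $|D_F-D_m|\le L|e_1|+|e_2\circ m_1|+|e_{12}|$ almost everywhere. Cauchy–Schwarz gives

$$\frac{|D_F-D_m|^2}{L^2+\rho\circ m_1+1}\le|e_1|^2+\frac{|e_2|^2}{\rho}\circ m_1+|e_{12}|^2.$$

Integrate against $\mu_s$. The middle term contributes $\int|e_2|^2\rho^{-1}d\nu\le\mathcal E_2$. □

The choice $\rho\equiv C$ recovers (6). For exactly composing predictors, $D_F=0$, so the right side of (7) depends only on the process and on $L$. This gives a short route to the following result.

**Proposition 3** (Small-noise order; Anonymous, 2026, Proposition 5). *Consider $X=\sinh Z$, where $dZ=aZ\,dt+\sqrt\epsilon\,dW$, $a<0$, and $Z_0\sim\mathcal N(0,\tau^2)$ is independent of $W$, with $\tau>0$. Take $(s,u,t)=(0,h,h+k)$ with $h,k>0$, and fix $L\ge e^{ak}$. Let $\mathcal R_*(\epsilon)$ be the infimum of $\mathcal R$ over predictors with $F_{12}=F_2\circ F_1$ and $\mathrm{Lip}(F_2)\le L$. Then $\mathcal R_*(\epsilon)=\Theta(\epsilon^2)$ as $\epsilon\downarrow0$.*

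The original lower bound controls a transformed Gaussian density ratio on the whole line. It also dominates a second-order Taylor remainder in $L^2$. With (7), neither estimate is needed. At each fixed nonzero state, the density ratio tends to one and $D_m/\epsilon$ has a nonzero limit, so Fatou's lemma finishes the proof (Section A.2).

## 4 RELATED WORK

**The original argument.** The bounds (5) and (6) and Proposition 3 are due to Anonymous (2026). Our identity (4) is the four-term identity of their Section B.1, with the model defect moved to the other side. That section also applies the reverse triangle inequality to compare recursive risk with $\Delta$. In Section A.2 we reuse their upper-bound predictor and first-order coefficient, and derive both again. We have not seen Propositions 1 and 2, or the use of Fatou's lemma for this problem, elsewhere.

**Error propagation and coverage.** Splitting the error of a composition into a local error and a propagated error is classical in numerical analysis (Hairer et al., 1993, Section II.3). Asadi et al. (2018) use this split for Lipschitz transition models. Recent versions treat recursive forecasts (Green et al., 2026, Appendix A.3), composition losses (Yu et al., 2026, Appendix A.3.2), and cascades of kernels, including a two-sided bound (Spitzer et al., 2026, Appendix C). Coverage constants play the role of concentrability coefficients in approximate dynamic programming (Munos, 2007). Farahmand et al. (2010) replace suprema of density ratios by averages, and Proposition 2 is in the same spirit.

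**Limitations.** Our proof of Theorem 1 has the same ingredients as the original and falls short of a substantial simplification. Proposition 1 identifies what every proof must imply, but it is not a lower bound on proof length. Its examples use separate maps for the two legs, so they do not determine the best constant for one iterated map.

## 5 CONCLUSION

The risk–consistency tradeoff follows from a three-term formula for the difference of two composition defects. Taking norms gives the full theorem with optimal constants. Squaring the same formula before integrating allows an unbounded density ratio and yields the small-noise order from pointwise limits.

## A PROOFS OF SHARPNESS AND THE NOISE ORDER

Theorem 1 does not depend on this appendix.

### A.1 Realizing arbitrary terms

*Proof of Proposition 1.* Write a state as $x=(a,y,j)\in\mathbb R^4\times\mathbb R\times\mathbb R$, with $a=(a_0,\dots,a_3)$. Let $\mathbf n=(0,1,0)$, $\sigma(a)=a_0+\dots+a_3$, and $q=1-1/C$. Take $J$ independent of $A=(A_0,\dots,A_3)$, equal to $0$ with probability $1/C$ and to each of $\pm1$ with probability $q/2$. Set

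$$X_s=(A,0,0),\qquad X_u=(A,0,J),\qquad X_t=-q^{-1}J^2\sigma(A)\,\mathbf n .$$

The triple is Markov because $X_t$ is a function of $X_u$. Since $\mathbb EJ=0$ and $\mathbb EJ^2=q$, we may take

$$m_1(x)=x,\qquad m_2(x)=-q^{-1}j^2\sigma(a)\,\mathbf n,\qquad m_{12}(x)=-\sigma(a)\,\mathbf n.$$

Thus $D_m(X_s)=\sigma(A)\mathbf n$. Restricting to the event $J=0$ gives $\mu_u\ge\mu_s/C=\nu/C$, which is coverage.

Define $F_i=m_i+e_i$ by

$$e_1(x)=\frac{a_1}{L}\,\mathbf n,\qquad e_2(x)=-\big(Ly+(1-j^2)a_2\big)\mathbf n,\qquad e_{12}(x)=a_3\,\mathbf n.$$

The $y$-coordinate of $X_u$ is zero and $\mathbb E(1-J^2)^2=1/C$. The three risks are therefore $\|A_1\|_2^2/L^2$, $\|A_2\|_2^2/C$ and $\|A_3\|_2^2$. Finally,

$$F_2(m_1(X_s))=-A_2\mathbf n,\qquad F_2(F_1(X_s))=-(A_1+A_2)\mathbf n,\qquad F_{12}(X_s)=-(A_0+A_1+A_2)\mathbf n.$$

Hence (2) holds with equality and $D_F(X_s)=A_0\mathbf n$. □

### A.2 The noise order from two pointwise limits

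*Proof of Proposition 3.* For a lag $\ell>0$, put

$$r_\ell=e^{a\ell}\in(0,1),\qquad v_\ell=\frac{r_\ell^2-1}{2a}>0,\qquad g_\ell(x)=\sinh(r_\ell\operatorname{arsinh}x).$$

The latent transition from $z$ is $\mathcal N(r_\ell z,\epsilon v_\ell)$, so the lag-$\ell$ conditional mean of $X$ is $e^{\epsilon v_\ell/2}g_\ell$.

*Upper bound.* We have $g_{h+k}=g_k\circ g_h$ and

$$0<g_\ell'(\sinh z)=r_\ell\,\frac{\cosh(r_\ell z)}{\cosh z}\le r_\ell.$$

The triple $(g_h,g_k,g_{h+k})$ is therefore admissible, and its lag-$\ell$ error at $x$ is at most $(e^{\epsilon v_\ell/2}-1)|x|$ in size. The second moments of $X_0$ and $X_h$ are bounded for $\epsilon\le1$, so $\mathcal R_*(\epsilon)=O(\epsilon^2)$.

*Lower bound.* Fix $x$ and write $z=r_h\operatorname{arsinh}x$, $y=\sinh z$, $r=r_k$ and $\theta=\epsilon v_h/2$. Then $m_1(x)=e^\theta y$. Since $v_{h+k}=v_k+r^2v_h$,

$$D_m(x)=e^{\epsilon v_k/2}\big[g_k(e^\theta y)-e^{r^2\theta}g_k(y)\big].$$

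The bracket vanishes at $\theta=0$. Differentiating it there gives

$$\frac{D_m(x)}{\epsilon}\longrightarrow G(x):=\frac{rv_h}{2}\cosh(rz)\big[\tanh z-r\tanh(rz)\big].$$

Because $0<r<1$, this limit is nonzero whenever $x\ne0$.

For $V>0$, let $p_V$ be the density of $\sinh N$ with $N\sim\mathcal N(0,V)$. It is positive and jointly continuous in $V$ and its argument. With $S=r_h^2\tau^2$, the variables $g_h(X_0)$ and $X_h$ have densities $p_S$ and $p_{S+\epsilon v_h}$. Hence $\rho=d\nu/d\mu_h$ is positive and finite, and

$$\rho(m_1(x))=\frac{e^{-\theta}p_S(y)}{p_{S+\epsilon v_h}(e^\theta y)}\longrightarrow1.$$

Every admissible predictor satisfies (2) and $D_F=0$, so the right side of (7) bounds $\mathcal R_*(\epsilon)$ from below. The law $\mu_0$ does not depend on $\epsilon$. Fatou's lemma now gives

$$\liminf_{\epsilon\downarrow0}\frac{\mathcal R_*(\epsilon)}{\epsilon^2}\ \ge\ \frac{1}{L^2+2}\int G^2\,d\mu_0\ >\ 0. \qquad\square$$
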